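# Parameterized Distributed Lower Bounds for Independent Sets and Edge Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Basat, Kawarabayashi and Schwartzman showed that several graph problems, parameterized by the solution size $k$, take $O(k)$ LOCAL rounds, and that vertex cover and matching also take $O(k^2)$ CONGEST rounds. We show how far the CONGEST results extend to two other problems on their list, Maximum Independent Set (MaxIS) and Minimum Edge Dominating Set (MEDS).

For fixed $k$, let $\omega_k$ be the exponent of $n$ in the CONGEST complexity of finding an independent set of size $k$. We prove that $\omega_k=2-(\gamma+o(1))/k$ as $k\to\infty$. The constant $\gamma$ is defined by an extremal problem on sparse bipartite graphs, and we show that $6.82<\gamma<7.47$. The lower bound is built from Ruzsa–Szemerédi graphs and beats the usual digit-by-digit gadget, which gives the constant $8$. The upper bound shows that an $\Omega(n^2/\log^2 n)$ bound stated in their paper fails for every fixed $k\ge20$.

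For edge dominating sets of size $k$ in graphs with $n\ge k^2$ vertices, we prove a lower bound of $\Omega(k+k^3/(\log k\log n))$ rounds and match it within a factor of $O(\log k)$. All our lower bounds hold for randomized algorithms, and all our algorithms are deterministic.

## 1 Introduction

We study the bandwidth that a network needs in order to find a small solution to a graph optimization problem. Every vertex is given a number $k$. The network must produce a solution of size $k$ or better, or agree that there is none.

This setting was introduced in [BKS18], where vertex cover and matching serve as the case studies for bounded messages. We prove lower bounds showing that independent set and edge domination are both harder than these two problems, and we give algorithms that come close to the bounds.

### 1.1 Motivation

In the LOCAL model, where messages are unbounded, the parameterized problems $k$-MVC (vertex cover), $k$-MaxM (matching), $k$-MaxIS and $k$-MEDS behave alike. A large diameter settles the instance, and otherwise a leader collects the graph. This takes $O(k)$ rounds [BKS18, Theorem 5.1].

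In the CONGEST model, where messages have $O(\log n)$ bits, [BKS18] solves $k$-MVC and $k$-MaxM in $O(k^2)$ rounds and gives no algorithm for $k$-MEDS. Its parameterized lower bounds come from attaching a large trivial graph to a hard graph on about $k$ vertices. Such a graph has $O(k^2)$ edges, so this method cannot show that a problem needs more than $k^2$ rounds.

For $k$-MaxIS, Corollary 3.10 of [BKS18] states a lower bound of $\Omega(n^2/\log^2 n)$ for all $k$ between a constant and $0.99n$. It has since been quoted as the hardness result for this problem [SV19]. The argument given is complementation, which turns a cover of size $k$ into an independent set of size $n-k$ and does not address constant $k$. As we show, the statement is false in that range, and the true exponent is governed by a question in extremal combinatorics.

### 1.2 Our results

Let $\omega_k$ be the infimum of all $\tau$ such that $k$-MaxIS has a Monte Carlo CONGEST algorithm with $O(n^\tau)$ rounds. Our main result describes how $\omega_k$ approaches $2$.

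**Theorem 6.1 (short form).** *The limit $\gamma=\lim_{k\to\infty}k(2-\omega_k)$ exists, is the same for deterministic algorithms, and satisfies $4+2\sqrt2\le\gamma\le112/15$.*

We identify $\gamma$ through the following question. In a bipartite graph with $c$ edges, how many pairs $(S_i,T_i)$ of small vertex sets can there be, if $S_i$ and $T_j$ are joined by an edge exactly when $i\ne j$? We do not determine the exact value of $\gamma$. Table 1 lists our explicit bounds.

| Problem | Upper bound [det.] | Lower bound [rand.] |
|---|---|---|
| $k$-MaxIS, fixed $k\ge20$ | $\tilde O\big(n^{2-\frac{4+2\sqrt2}{k-4}}\big)$ | $n^{2-\frac{7}{15\lfloor(k-4)/16\rfloor}-o(1)}$ |
| $20$-MaxIS | $O(n^{1.574})$ | $\Omega(n^{1.533})$ |
| $100$-MaxIS | $O(n^{1.929})$ | $\Omega(n^{1.922})$ |
| $k$-MEDS, $n\ge k^2$, large $k$ | $O\big(k+\frac{k^3}{\log n}\big)$ | $\Omega\big(k+\frac{k^3}{\log k\log n}\big)$ |

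*Table 1: Our CONGEST round complexity bounds.*

#### 1.2.1 Lower bounds

**Theorem 3.1.** *Fix $k\ge20$ and let $j=\lfloor(k-4)/16\rfloor$. Any Monte Carlo CONGEST algorithm for $k$-MaxIS needs $n^{2-7/(15j)-o(1)}$ rounds, even on graphs of diameter at most $3$.*

The task in such a proof is to make the two sides of a sparse cut choose the same index. The standard gadget compares the indices digit by digit, at a cost of about $s^2$ cut edges for a digit with $s$ values. If two digits are already known to agree in part, fewer edges suffice. We use a Ruzsa–Szemerédi graph to obtain this partial agreement indirectly, through two helper vertices that also carry information of their own.

For edge domination, the cost is polynomial in $k$ but not quadratic.

**Theorem 3.4.** *For all sufficiently large $k$ and all $n\ge k^2$, any Monte Carlo CONGEST algorithm for $k$-MEDS needs $\Omega(k+k^3/(\log k\log n))$ rounds.*

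#### 1.2.2 Upper bounds

We first prove a set-pair inequality that limits every gadget of the above kind (Theorem 4.1). We then show that such gadgets are essentially the only obstacle. A graph with no independent set of size $k$ splits into fewer than $k$ parts, each of which one vertex can learn. The inequality bounds what the parts must tell each other.

**Theorem 5.1.** *For every fixed $k\ge20$, there is a deterministic CONGEST algorithm for $k$-MaxIS with $\tilde O\big(n^{2-(4+2\sqrt2)/(k-4)}\big)$ rounds.*

For edge domination, collecting a kernel is optimal up to a factor of $O(\log k)$ when $n\ge k^2$.

**Theorem 5.4.** *For $2\le k\le n$, there is a deterministic CONGEST algorithm for $k$-MEDS with $O(k+k^3/\log n)$ rounds.*

### 1.3 Related work

**Distributed optimization.** The $\Omega(n^2/\log^2 n)$ bound for exact MaxIS is due to [CKP17]. Its instances have independent sets of size $\Theta(\log n)$. Writing its bit gadget in a larger base gives $\tilde\Omega(n^{2-8/(k-4)})$ for fixed $k\ge8$ divisible by $4$. This is the best bound for constant $k$ that we can derive from earlier work. Our reductions keep the framework of [CKP17], and our $k$-MEDS construction uses its bit gadget. Near-quadratic bounds for other problems and for approximating MaxIS appear in [BCD+19, EGK20]. The complexity of maximum matching is now nearly linear in the matching size [IKY24]. We know of no earlier superquadratic bound for $k$-MEDS.

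**Subgraph detection.** Exponents of the form $2-\Theta(1/k)$ are known for detecting $k$-vertex patterns. Lower bounds were proved for specially built patterns in [FGKO18] and for induced cycles in [LM21]. The general algorithm of [EFF+19] has exponent about $2-2/(3k)$, and [LM21] notes that it also handles induced copies. For independent sets, Theorem 5.1 saves about ten times as much in the exponent.

**Techniques.** Representative families go back to [Bol65, Mon85] and were used in CONGEST in [KR17]. Sparse connectivity certificates are from [NI92, Thu97]. The independence covering lemma of [LPS+20] implies a version of Theorem 4.1 with $1/2$ in place of $1-1/\sqrt2$. The use of Behrend's construction to derive a global equality from partial checks goes back to [CFL83]. Our $k$-MEDS algorithm is a distributed version of the degree-based kernels with $O(k^2)$ vertices and $O(k^3)$ edges [XKP13, Hag12]. Forcing solution edges by pendant vertices is a standard device; see, e.g., [HK19].

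## 2 Preliminaries

The network is a connected graph $G=(V,E)$ on $n$ vertices with distinct $O(\log n)$-bit identifiers. In each round, one *word* of $\Theta(\log n)$ bits may cross each edge in each direction. Local computation is unrestricted, and Monte Carlo algorithms err with probability at most $1/3$.

We write $[N]=\{1,\dots,N\}$, and $\delta_G(X)$ for the set of edges with exactly one end in $X$. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. Hidden constants may depend on $k$ and on the width $m$ defined below, except in the results on $k$-MEDS, where they are absolute.

**Definition 2.1** ([BKS18]). An algorithm for $k$-MaxIS must find an independent set with at least $k$ vertices. An algorithm for $k$-MEDS must find at most $k$ edges such that every edge of $G$ shares an endpoint with one of them. If there is no solution, every vertex must say so.

**Definition 2.2.** Let $\Gamma$ be a bipartite graph with sides $L$ and $R$. A *system of width $m$* in $\Gamma$ is a sequence of pairs $(S_i,T_i)_{i\in[N]}$ with $S_i\subseteq L$, $T_i\subseteq R$ and $|S_i|+|T_i|\le m$, such that $\Gamma$ has an edge between $S_i$ and $T_j$ if and only if $i\ne j$. Let $f_m(c)$ be the largest such $N$ over all $\Gamma$ with at most $c$ edges, and let
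$$\beta_m=\limsup_{c\to\infty}\frac{\log f_m(c)}{\log c}.$$

Isolated vertices can be deleted from $\Gamma$ and from all the sets, so we may assume that there are none. Taking $j$ disjoint copies of $\Gamma$ and uniting one pair from each copy shows that
$$f_{jm}(jc)\ge f_m(c)^j.\tag{1}$$
For example, $K_{s,s}$ minus a perfect matching has a system of width $2$ with $s$ pairs. By (1), $\beta_m\ge m/4$ for even $m$. This is the digit-by-digit gadget.

We use the following known results.

**Fact 2.3** ([CKP17], using [KS92]). Let $G_{x,y}$, for $x,y\in\{0,1\}^M$, be graphs on a common set $V_A\cup V_B$ of $n$ vertices. Suppose that the edges inside Alice's side $V_A$ depend only on $x$, the edges inside Bob's side $V_B$ depend only on $y$, and a fixed set of $c$ edges joins the sides. If $G_{x,y}$ has a solution exactly when $x_i=y_i=1$ for some $i$, then any Monte Carlo algorithm needs $\Omega(M/(c\log n))$ rounds.

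**Fact 2.4** ([RS78], using [Beh46]). For every $Q$ there is a tripartite graph with parts of size $Q$ and with $Q^{2-o(1)}$ triangles, in which every edge lies in exactly one triangle.

**Fact 2.5** ([Bol65]). Suppose that $|A_i|\le a$ and $|B_i|\le b$ for $i\in[N]$, and that $A_i\cap B_j=\emptyset$ exactly when $i=j$. Then $N\le\binom{a+b}{a}\le(b+1)^a$.

**Fact 2.6** ([GH61]; see [Sch03, Section 15.4]). For a graph $H$ on $V$ and a nonempty set $Z\subseteq V$, there are a tree on $Z$ and a partition $(V_z)_{z\in Z}$ of $V$ with $z\in V_z$ and the following property. For each tree edge $zz'$, the union of the parts on one side of that edge defines a minimum $z$–$z'$ edge cut of $H$.

**Fact 2.7** ([LMR94]). Suppose that words must travel along prescribed simple paths of length at most $d$, and that at most $C$ words use any edge. Then some schedule delivers all of them in $O(C+d)$ rounds.

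## 3 Lower Bounds

### 3.1 Lower bounds for $k$-MaxIS

This subsection proves the following theorem. We first construct a large system and then turn it into a family of networks.

**Theorem 3.1.** *Fix $k\ge20$ and let $j=\lfloor(k-4)/16\rfloor$. Any Monte Carlo CONGEST algorithm for $k$-MaxIS needs $n^{2-7/(15j)-o(1)}$ rounds, even on graphs of diameter at most $3$.*

#### 3.1.1 Basic construction

With width $8$ and $O(Q^7)$ edges, the digit-by-digit gadget has $O(Q^{14})$ pairs. We gain almost a factor of $Q$.

**Lemma 3.2.** *We have $f_8(10Q^7)\ge Q^{15-o(1)}$. In particular, $\beta_8\ge15/7$.*

*Proof.* Let $\Lambda$ be the graph of Fact 2.4, with parts $X,Y,Z$, and let $W=[Q^3]$. The graph $\Gamma$ has the following vertices.

- On the left: $a(\mathbf x)$ for $\mathbf x\in X^3$, and $a_\ell(z,w)$ for $\ell\in[3]$, $z\in Z$, $w\in W$.
- On the right: $b(\mathbf y)$ for $\mathbf y\in Y^3$, and $b_\ell(z,w)$ for $\ell\in[3]$, $z\in Z$, $w\in W$.

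Its edges are of four types.

1. $a(\mathbf x)$ is joined to $b(\mathbf y)$ if $x_\ell y_\ell\notin E(\Lambda)$ for some $\ell$.
2. $a(\mathbf x)$ is joined to $b_\ell(z,w)$ if $x_\ell z\notin E(\Lambda)$.
3. $a_\ell(z,w)$ is joined to $b(\mathbf y)$ if $y_\ell z\notin E(\Lambda)$.
4. $a_\ell(z,w)$ is joined to $b_\ell(z,w')$ if $w\ne w'$.

The two ends of an edge of type 4 have the same $z$, which is where the saving occurs. Type 1 contributes at most $Q^6$ edges and each other type at most $3Q^7$, for a total of at most $10Q^7$.

An *index* $\iota$ consists of a triangle $x_\ell y_\ell z_\ell$ of $\Lambda$ and an element $w_\ell\in W$, for each $\ell\in[3]$. There are $(Q^{2-o(1)}Q^3)^3=Q^{15-o(1)}$ indices. Put
$$S_\iota=\{a(\mathbf x)\}\cup\{a_\ell(z_\ell,w_\ell):\ell\in[3]\},\qquad T_\iota=\{b(\mathbf y)\}\cup\{b_\ell(z_\ell,w_\ell):\ell\in[3]\}.$$
None of the four rules joins $S_\iota$ to $T_\iota$.

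Conversely, suppose that no edge joins $S_\iota$ to $T_{\iota'}$, and mark the coordinates of $\iota'$ with primes. Fix $\ell$. By rules 1–3, the pairs $x_\ell y'_\ell$, $x_\ell z'_\ell$ and $y'_\ell z_\ell$ are edges of $\Lambda$. Hence all four triples
$$x_\ell y_\ell z_\ell,\qquad x_\ell y'_\ell z_\ell,\qquad x_\ell y'_\ell z'_\ell,\qquad x'_\ell y'_\ell z'_\ell$$
are triangles of $\Lambda$. Consecutive triples share an edge, so all four are the same triangle. In particular $z_\ell=z'_\ell$, and rule 4 then gives $w_\ell=w'_\ell$. Thus $\iota=\iota'$. ∎

#### 3.1.2 From systems to networks

**Lemma 3.3.** *Fix $m$ and $k\ge2m+4$. There is a constant $C$ such that, if $f_m(c)\ge N\ge C$ and $n\ge C(N+c)$, then any Monte Carlo algorithm for $k$-MaxIS needs $\Omega(N^2/(c\log n))$ rounds on $n$-vertex graphs of diameter at most $3$.*

*Proof.* Take a system with $N$ pairs in a graph $\Gamma$ with at most $c$ edges, so that $|L|,|R|\le c$. By pigeonhole, we can keep $N'=\Omega(N)$ pairs with the same sizes $|S_i|=p$ and $|T_i|=q$. Order each set arbitrarily.

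For each *layer* $d\in\{1,2\}$, Alice has a clique $A^d=\{a^d_i:i\in[N']\}$ and $p$ further cliques $L^d_1,\dots,L^d_p$, each on a copy of $L$. The vertex $a^d_i$ is adjacent to every vertex of $L^d_r$ except the copy of the $r$-th element of $S_i$. Bob has cliques $B^d=\{b^d_i:i\in[N']\}$ and $R^d_1,\dots,R^d_q$, built in the same way from $R$ and the sets $T_i$. Between each $L^d_r$ and each $R^d_s$ we place a copy of $\Gamma$.

Given $x,y\in\{0,1\}^{N'\times N'}$, we join $a^1_i$ to $a^2_j$ when $x_{ij}=0$, and $b^1_i$ to $b^2_j$ when $y_{ij}=0$.

So far there are $2(p+q)+4\le k$ cliques. We give Alice additional one-vertex cliques until there are exactly $k$. Finally we add *hubs*, each adjacent to all other vertices on its own side. Bob gets one hub, which we regard as part of $B^1$. Alice gets as many hubs as are needed to reach $n$ vertices, and we regard them as part of $A^1$. One of her hubs is joined to Bob's. The diameter is at most $3$, and the cut has at most $2pqc+1$ edges.

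An independent set of size $k$ takes exactly one vertex from each clique. It takes no hub, because a hub is adjacent to all of $A^2$ or all of $B^2$. Suppose that it contains $a^1_i,a^2_j,b^1_{i'},b^2_{j'}$. Its other vertices in layer 1 must be the copies of $S_i$ and $T_{i'}$, so $i=i'$. Layer 2 likewise gives $j=j'$. Hence $x_{ij}=y_{ij}=1$.

Conversely, if $x_{ij}=y_{ij}=1$, then these vertices and the one-vertex cliques form an independent set of size $k$. Fact 2.3 with $M=(N')^2$ completes the proof. ∎

*Proof of Theorem 3.1.* Let $m=8j$, so that $2m+4\le k$. Let $Q=\lfloor\varepsilon n^{1/(15j)}\rfloor$ for a small constant $\varepsilon>0$. Lemma 3.2 and (1) give a system of width $m$ with $c=O(n^{7/(15j)})$ edges and $N=n^{1-o(1)}$ pairs, where $N\le Q^{15j}\le\varepsilon n$. Now apply Lemma 3.3. ∎

### 3.2 Lower bounds for $k$-MEDS

**Theorem 3.4.** *For all sufficiently large $k$ and all $n\ge k^2$, any Monte Carlo CONGEST algorithm for $k$-MEDS needs $\Omega(k+k^3/(\log k\log n))$ rounds.*

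Our networks consist of a *core* graph, an independent set of exactly $k$ further vertices called *tokens*, and pendant leaves. Each token has at least one leaf and may be adjacent to core vertices. All leaves are attached to tokens.

**Lemma 3.5.** *Such a network has an edge dominating set of size at most $k$ if and only if some vertex cover of the core can be matched into the tokens.*

*Proof.* An edge that dominates a pendant edge contains its token. As no edge contains two tokens, a solution consists of exactly one edge at each token. The core endpoints of these edges cover the core, and choosing one solution edge at each such endpoint gives the matching. Conversely, the matching together with a pendant edge at each unused token is a solution. ∎

The core will hold $\Theta(k)$ stars with $\Theta(k)$ outer vertices each. A cover omits the center of one star and must then match all of its outer vertices. This lets one solution inspect any one of $\Theta(k^3)$ possible edges.

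*Proof of Theorem 3.4.* Let $K=2^b$ be the largest power of two with $8K+6b\le k$, so $K=\Theta(k)$. The indices $\ell,i,j$ range over $\{0,1\}^b$, and $i_h$ denotes the $h$-th bit of $i$. The inputs $x,y$ have $K^3$ bits, indexed by triples $(\ell,i,j)$.

Alice's half of the core contains:

- three cliques $S^d=\{s^d_i\}_i$, for $d\in[3]$;
- for each $d\in[3]$ and $h\in[b]$, two adjacent *bit vertices* $t^d_{h,0}$ and $t^d_{h,1}$, where $s^d_i$ is adjacent to $t^d_{h,i_h}$;
- vertices $w_{\ell,i}$, where $w_{\ell,i}$ is adjacent to $s^1_\ell$;
- vertices $g_i$, where $g_i$ is adjacent to $s^2_i$.

Her tokens are:

- one token for each pair of bit vertices, adjacent to both;
- $K-1$ tokens adjacent to all of $S^1$, and $K-1$ tokens adjacent to all of $S^2$;
- tokens $p_i$, where $p_i$ is adjacent to $g_i$ and to $w_{\ell,i}$ for every $\ell$;
- tokens $q_j$, where $q_j$ is adjacent to $s^3_j$ and to every $w_{\ell,i}$ with $x_{\ell ij}=1$.

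Bob's half is built in the same way from $y$. The cut joins Alice's $t^d_{h,\sigma}$ to Bob's $t^d_{h,1-\sigma}$ for all $d,h,\sigma$, and so has $6b$ edges.

There are $8K+6b-4$ tokens so far, and we give Alice more until there are $k$. Each half also gets one core vertex that is adjacent to all tokens of that half and to nothing else. This makes the network connected. With one leaf per token there are $2K^2+O(k)\le k^2$ vertices, and we add leaves to reach $n$.

Suppose that $x_{\ell ij}=y_{\ell ij}=1$. In each half, take all core neighbors of $s^1_\ell$, $s^2_i$ and $s^3_j$. These are the other clique vertices, the bit vertices that spell $(\ell,i,j)$, the vertex $g_i$, and the vertices $w_{\ell,i'}$ for all $i'$. They cover the core, including the cut edges. We match

- $g_i$ to $p_i$, and $w_{\ell,i}$ to $q_j$;
- $w_{\ell,i'}$ to $p_{i'}$ for $i'\ne i$, and $s^3_{j'}$ to $q_{j'}$ for $j'\ne j$;
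- the chosen bit vertices and the chosen vertices of $S^1$ and $S^2$ to their own tokens.

By Lemma 3.5, there is a solution.

Conversely, let $C$ be a vertex cover of the core that is matched into the tokens, and consider Alice's half. A pair of bit vertices spans an edge and has one token, so exactly one of the two lies in $C$. Similarly, $C$ omits exactly one vertex $s^1_\ell$ of $S^1$ and exactly one vertex $s^2_i$ of $S^2$. Hence $w_{\ell,i},g_i\in C$.

The only token adjacent to $g_i$ is $p_i$. So $w_{\ell,i}$ is matched to some $q_j$, which means that $x_{\ell ij}=1$. As $q_j$ is the only token adjacent to $s^3_j$, we have $s^3_j\notin C$. Therefore Alice's bit vertices in $C$ spell $(\ell,i,j)$. In the same way, Bob's spell a triple at which $y$ equals $1$. If the two triples differed in some bit, a cut edge would be uncovered. Thus $x_{\ell ij}=y_{\ell ij}=1$.

Fact 2.3 now gives $\Omega(K^3/(b\log n))=\Omega(k^3/(\log k\log n))$ rounds.

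For the term $\Omega(k)$, take a path $v_0,\dots,v_r$ and attach the other $n-r-1$ vertices to $v_r$. If $r=k$, the path is a solution. If $r=4k$, there is none, since an edge dominates at most three path edges. The vertex $v_0$ has the same view in both networks for $k-2$ rounds, but must answer differently. ∎

## 4 Upper Bound Warmup – A Set-Pair Inequality for Sparse Graphs

We now bound the size of every system. This bound will control the communication of our $k$-MaxIS algorithm. Intuitively, vertices of high degree are few and can be enumerated, while vertices of low degree have small neighborhoods, to which Fact 2.5 applies. We choose the degree threshold at random. Let $\eta=1-1/\sqrt2\approx0.293$.

**Theorem 4.1.** *For every fixed $m$ and all $c\ge2$, we have $f_m(c)=O(c^{\eta m}\log^m c)$. In particular, $\beta_m\le\eta m$.*

For a random variable $\theta\in[0,1]$, define
$$\phi(h)=\mathbb E[\min(h,1-\theta)]+h\Pr[\theta>h].$$

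**Lemma 4.2.** *There is a distribution of $\theta$ for which $\phi(h)\le2\eta$ for all $h\in[0,1]$.*

*Proof.* On $[\eta,1-\eta]$ let
$$u(t)=\frac1{2t}-\frac1{2(1-t)},\qquad \rho(t)=\frac{1+u(t)}{t}.$$
The function $u$ is decreasing, with $u(1-t)=-u(t)$ and $u(\eta)=1$. Hence $\rho\ge0$. Moreover,
$$\rho(t)+\rho(1-t)=\frac1{2t^2}+\frac1{2(1-t)^2}=-u'(t).$$
It follows that $\int_h^{1-h}\rho(t)\,dt=u(h)$ for all $h\in[\eta,1-\eta]$, where the integral is oriented. Taking $h=\eta$ shows that $\rho$ is a probability density. Let $\theta$ have this density, so that $\phi$ is continuous.

For $h\le\eta$ we have $\phi(h)=2h$. For $\eta<h<1-\eta$,
$$\phi'(h)=\Pr[\theta<1-h]+\Pr[\theta>h]-h\rho(h)=1+u(h)-h\rho(h)=0.$$
For $h\ge1-\eta$, the function $\phi(h)=\mathbb E[1-\theta]$ is constant. So the maximum of $\phi$ is $2\eta$. ∎

*Proof of Theorem 4.1.* Define the *level* of a vertex $v$ of $\Gamma$ as $\lfloor\log(c/\deg v)\rfloor/\log c\in[0,1]$. A vertex of level $h$ has degree in $(c^{1-h}/2,\,c^{1-h}]$. Hence each side has at most $2c^h$ vertices of level $h$.

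Order each $S_i$ and each $T_i$ arbitrarily, and call the resulting two sequences of levels the *profile* of the pair. There are $O(\log^m c)$ profiles. Fix one profile $(g_1,\dots,g_p;h_1,\dots,h_q)$, and let $N'$ be the number of pairs that have it. It suffices to show that $N'=O(c^{\eta m})$.

Fix $\theta\in[0,1]$. Call position $r$ of the sets $S_i$ *pinned* if $g_r<1-\theta$, and position $s$ of the sets $T_i$ *pinned* if $h_s<\theta$. Group the pairs by their vertices in the pinned positions. The number of groups is at most
$$2^m\prod_{g_r<1-\theta}c^{g_r}\prod_{h_s<\theta}c^{h_s}.$$

Consider $i\ne j$ in one group and an edge between $S_i$ and $T_j$. Its left end is not pinned, since otherwise the edge would join $S_j$ to $T_j$. Its right end is not pinned, since otherwise the edge would join $S_i$ to $T_i$.

Let $A_i$ be the unpinned part of $S_i$, and let $B_i$ be the neighborhood of the unpinned part of $T_i$. Within a group, $A_i\cap B_j=\emptyset$ exactly when $i=j$. Also $|B_i|\le mc^{1-\theta}$. By Fact 2.5, a group has $O(c^{(1-\theta)a})$ pairs, where $a$ is the number of positions $r$ with $g_r\ge1-\theta$. Altogether $N'=O(c^{E(\theta)})$, uniformly in $\theta$, where
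$$E(\theta)=\sum_r\min(g_r,1-\theta)+\sum_{s:\,h_s<\theta}h_s.$$

Exchanging the two sides gives $N'=O(c^{E'(\theta)})$, where $E'$ is $E$ with the two sequences exchanged. For $\theta$ drawn as in Lemma 4.2,
$$\mathbb E[E(\theta)+E'(\theta)]=\sum_r\phi(g_r)+\sum_s\phi(h_s)\le2\eta m.$$
So for some $\theta$, one of the two exponents is at most $\eta m$. ∎

## 5 Upper Bounds for the Parameterized Problems

### 5.1 A CONGEST algorithm for $k$-MaxIS

**Theorem 5.1.** *For every fixed $k\ge20$, there is a deterministic CONGEST algorithm for $k$-MaxIS with $\tilde O\big(n^{2-(4+2\sqrt2)/(k-4)}\big)$ rounds.*

In $O(n)$ rounds the vertices build a BFS tree and learn $n$. After that, any $M$ words can be made *public*, that is, known to all vertices, in $O(n+M)$ rounds. The algorithm has an integer parameter $2\le\lambda\le n$. Its first phase divides the network among a few leaders.

**Lemma 5.2.** *In $O(n\lambda+n^2/\lambda)$ rounds, a deterministic algorithm either solves $k$-MaxIS, or makes public a set $Z$ of fewer than $k$ leaders, a rooted tree on $Z$, and a partition $(V_z)_{z\in Z}$ of $V$ with $z\in V_z$, such that the following hold.*

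1. *Let $X_z$ be the union of the parts in the subtree of $z$. For each non-root $z$, the number $c_z=|\delta_G(X_z)|$ is less than $\lambda$, and $c_z$ public edge-disjoint paths join $z$ to its parent.*
2. *Let $P$ be the set of endpoints of edges between different parts. The set $P$ and all edges incident with $P$ are public.*
3. *Each leader $z$ knows all edges incident with $V_z$.*

*Proof.* For $i=1,\dots,\lambda$, compute a maximal spanning forest $F_i$ of $G-(F_1\cup\dots\cup F_{i-1})$ and make it public. Each forest takes $O(n)$ rounds, using a BFS from the smallest identifier in each component. Let $H$ be the union of the forests. If an edge of $\delta_G(X)$ is missing from $H$, then every $F_i$ connects its ends and so has an edge leaving $X$. Therefore
$$|\delta_H(X)|<\lambda\quad\Longrightarrow\quad\delta_H(X)=\delta_G(X).\tag{2}$$

Call a vertex *heavy* if its degree in $G$ exceeds $2k\lambda$. Make public all degrees and all edges at non-heavy vertices, in $O(n\lambda)$ rounds. If no vertex is heavy, the whole graph is public and we are done.

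Otherwise, greedily choose a set $Z$ of heavy vertices whose pairwise edge connectivities in $H$ are less than $\lambda$. Stop when $|Z|=k$ or when no heavy vertex can be added. Apply Fact 2.6 to $H$ and $Z$, and root the tree arbitrarily. These choices use only public data, so all vertices make them identically. Item 1 follows from (2) and Menger's theorem.

Every edge between different parts lies in one of the at most $k-1$ cuts $\delta_G(X_z)$, and so belongs to $H$. Hence $P$ is public and $|P|<2k\lambda$. Publishing the edges at $P$ takes $O(n\lambda)$ rounds and gives item 2.

Each leader $z$ is heavy, so it has a neighbor $u_z\notin P$. This neighbor lies in $V_z$ and has no neighbor in another part. If $|Z|=k$, the vertices $u_z$ form an independent set of size $k$, and we are done.

Suppose that $|Z|<k$, and let $v\in V_z\setminus Z$ be heavy. By the maximality of $Z$, there are $\lambda$ edge-disjoint paths in $H$ from $v$ to some leader. That leader is $z$, because a cut with fewer than $\lambda$ edges separates $V_z$ from each other leader. The vertex $v$ sends its neighbor list to $z$, padded to $\lceil n/\lambda\rceil$ words per path. In total, each edge carries at most $n\lceil n/\lambda\rceil$ words. All paths are public, so the vertices can agree on a schedule from Fact 2.7 without communication. This gives item 3 in $O(n^2/\lambda)$ rounds. ∎

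The second phase passes partial solutions up the tree. It only has to handle solutions with at least four vertices outside $P$, which explains the width $k-4$.

**Lemma 5.3.** *For fixed $k\ge5$, there is a deterministic algorithm for $k$-MaxIS whose round complexity is*
$$O\Big(n\lambda+\frac{n^2}{\lambda}+\max_{1\le c<\lambda}\frac{f_{k-4}(c)}{c}\Big).$$

*Proof.* Apply Lemma 5.2 and let $m=k-4$. Call an independent set of size exactly $k$ *thin* if it has at most $m$ vertices in $P$.

**Solutions that are not thin.** Such a solution $I$ has at most three vertices outside $P$. So there is a leader $z$ such that each part other than $V_z$ contains at most one vertex of $I\setminus P$. The leader $z$ can test every $k$-set of this form for independence. Indeed, it knows all edges at $V_z\cup P$, and two vertices outside $P$ in different parts are never adjacent. Each leader performs this search locally.

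**Thin solutions.** A family $\mathcal F$ of independent subsets of $X_z$ *represents* $X_z$ if, for every thin $I$, there is $J\in\mathcal F$ such that $(I\setminus X_z)\cup J$ is thin. We compute such families from the leaves upward.

Suppose that $z$ has received a representing family from each of its children. It forms the family $\mathcal F$ of all independent sets of size at most $k$ that are a union of a subset of $V_z$ and one member of each child's family. It can test independence, because it knows the edges at $V_z$ and all edges between different parts.

To see that $\mathcal F$ represents $X_z$, take a thin set $I$. For each child $z'$ in turn, replace the intersection with $X_{z'}$ by a member of that child's family so that the set stays thin. The final set agrees with $I$ outside $X_z$, and its intersection with $X_z$ belongs to $\mathcal F$.

At the root, $X_z=V$, so $\mathcal F$ contains a solution whenever a thin one exists.

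**Pruning.** A non-root leader $z$ shrinks $\mathcal F$ before sending it. Let $\Gamma$ be the bipartite graph formed by the $c_z$ edges of $\delta_G(X_z)$, with sides $L\subseteq X_z$ and $R\subseteq V\setminus X_z$. Note that $L\cup R\subseteq P$.

For $0\le j\le k$ and $0\le p\le m$, let $\mathcal F_{j,p}$ consist of the members of $\mathcal F$ that have $j$ vertices, exactly $p$ of them in $P$. A *test* for this class is a set $T\subseteq R$ with $|T|\le m-p$. A member *passes* $T$ if no edge joins it to $T$. From each class the leader keeps an inclusion-minimal subfamily such that every test passed by a member of the class is passed by a kept member. All other sets are discarded.

The kept sets still represent $X_z$. Indeed, given a thin $I$, we may first replace $I\cap X_z$ by a member of $\mathcal F$, which then lies in some class $\mathcal F_{j,p}$. This member passes the test $I\cap R$, so some kept $J\in\mathcal F_{j,p}$ passes it too. Then $(I\setminus X_z)\cup J$ is independent, has size $k$, and has at most $m$ vertices in $P$.

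By minimality, each kept member $J_i$ of a class passes a test $T_i$ that no other kept member of the class passes. The pairs $(J_i\cap L,T_i)$ therefore form a system of width $m$ in $\Gamma$. There are $O(1)$ classes, so $O(f_m(c_z))$ sets are kept, each taking $O(1)$ words. They reach the parent over the $c_z$ edge-disjoint paths in $O(n+f_m(c_z)/c_z)$ rounds.

There are fewer than $k$ such transmissions. Finally, each leader publishes a solution if it has found one. The vertices adopt the first published solution, or report that there is none. ∎

*Proof of Theorem 5.1.* Suppose that $f_{k-4}(c)=\tilde O(c^b)$ for some $b\ge4$, and take $\lambda=\lceil n^{2/b}\rceil$. Then $n\lambda=O(n^2/\lambda)$, and the bound of Lemma 5.3 becomes
$$\tilde O(n^2/\lambda+\lambda^{b-1})=\tilde O(n^{2-2/b}).\tag{3}$$
By Theorem 4.1 we may take $b=\eta(k-4)$, which exceeds $4$ for $k\ge20$. Since $2/\eta=4+2\sqrt2$, the theorem follows. ∎

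### 5.2 A CONGEST algorithm for $k$-MEDS

**Theorem 5.4.** *For $2\le k\le n$, there is a deterministic CONGEST algorithm for $k$-MEDS with $O(k+k^3/\log n)$ rounds.*

*Proof.* The endpoints of a solution form a vertex cover of size at most $2k$, so a solvable instance has diameter at most $4k$. Theorem 4.1 of [BKS18] gives an $O(k)$-round test whose outcome is the same at all vertices, which accepts when the diameter is at most $4k$ and rejects when it exceeds $8k$. We run this test and, if it accepts, build a BFS tree in $O(k)$ rounds.

Let $W$ be the set of vertices of degree greater than $2k$. Every vertex cover of size at most $2k$ contains $W$. We may therefore reject if $|W|>2k$ or if $G-W$ has more than $4k^2$ edges. Otherwise, let $U$ consist of $W$ and the non-isolated vertices of $G-W$, so that $|U|=O(k^2)$. Using the tree, we number $U$ consecutively in $O(k)$ rounds, starting with $W$. Each vertex tells its number to its neighbors.

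The root now learns $G[U]$ from records of $O(\log k)$ bits. Each edge of $G-W$ gives one record. Each vertex of $U$ cuts its adjacency vector to $W$ into blocks of $\lceil\log k\rceil$ bits, and makes a record from each block, its position, and the vertex's number. There are $O(k^3/\log k)$ records, and $O(1)$ words hold $\lceil\log n/\log k\rceil$ of them. Pipelining brings them to the root in $O(k+k^3/\log n)$ rounds.

The root searches for a set $C$ with $W\subseteq C\subseteq U$ that covers $G-W$, together with a matching $M$ in $G[C]$, such that $|C|-|M|\le k$. If these exist, then $C$ covers $G$. So $M$, together with one arbitrary edge at each unmatched vertex of $C$, is a solution. As $|C|\le2k$, the root can announce $C$ and $M$ in $O(k)$ rounds. If they do not exist, the root tells all vertices to reject.

It remains to show that the search succeeds whenever there is a solution $F$. Let $C$ be the set of endpoints of $F$ that lie in $U$. It contains $W$ and covers $G-W$. Let $M$ be a maximal matching among the edges of $F$ inside $C$. Each unmatched vertex of $C$ lies on an edge of $F\setminus M$, and by maximality no edge of $F$ contains two such vertices. Hence $k\ge|F|\ge|M|+(|C|-2|M|)=|C|-|M|$. ∎

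## 6 The Exponent of $k$-MaxIS

Lemmas 3.3 and 5.3 involve the same extremal function. We now combine them to show that it determines the leading term of $2-\omega_k$.

**Theorem 6.1.** *The limit $\beta=\lim_{m\to\infty}\beta_m/m$ exists and lies in $[15/56,\,1-1/\sqrt2]$. Moreover,*
$$\lim_{k\to\infty}k(2-\omega_k)=\gamma,\qquad\text{where}\quad\gamma=\frac2\beta\in\Big[4+2\sqrt2,\ \frac{112}{15}\Big].$$
*The same holds if $\omega_k$ is defined by deterministic algorithms.*

*Proof.* The sequence $\beta_m$ is nondecreasing, and (1) gives $\beta_{jm}\ge j\beta_m$. Thus $\beta_{m'}\ge\lfloor m'/m\rfloor\beta_m$ for all $m$ and $m'$, so $\beta_m/m$ converges to its supremum. Lemma 3.2 and Theorem 4.1 give the stated bounds on $\beta$.

Let $k\ge20$, let $m=\lfloor k/2\rfloor-2\ge8$, and let $0<\varepsilon<1$. For infinitely many $c$ we have $N:=f_m(c)\ge c^{\beta_m-\varepsilon}\ge c$. Lemma 3.3 with $n=\Theta(N)$ gives a Monte Carlo lower bound of $\Omega(n^{2-1/(\beta_m-\varepsilon)}/\log n)$ for infinitely many $n$.

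In the other direction, $\beta_{k-4}\ge2\beta_8>4$. So (3) applies with $b=\beta_{k-4}+\varepsilon$ and gives a deterministic algorithm with $\tilde O(n^{2-2/b})$ rounds.

Letting $\varepsilon\to0$, we obtain, for both kinds of algorithms,
$$\frac{2}{\beta_{k-4}}\ \le\ 2-\omega_k\ \le\ \frac{1}{\beta_{\lfloor k/2\rfloor-2}}.$$
After multiplication by $k$, both bounds tend to $2/\beta$. ∎

Closing the remaining gap in $\gamma$ is therefore equivalent to determining the combinatorial constant $\beta$.
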